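\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newcommand{\X}{\mathbb{X}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{conA}{Condition $\mathrm{A}$}
\newtheorem*{conB}{Condition $\mathrm{B}_\pm$}
\newtheorem*{conS}{Condition $\mathrm{S}_\pm$}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\title{Short Proofs of the Properties of Turnpike Functions\\ for Discounted Finite Markov Decision Processes}
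\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The turnpike integer of a discounted finite Markov Decision Process is the iteration from which value iteration selects only optimal decision rules. Feinberg and He proved that, as a function of the discount factor, it is upper semicontinuous and has finitely many intervals of constancy on every closed interval of regular points. They also bounded it near irregular points under additional conditions, and by the number of states for small discount factors. This paper derives these results from one elementary inequality, by comparing the given run of value iteration with a run that is known in closed form. The proofs also give a weaker sufficient condition at irregular points and a larger range of small discount factors.

\medskip
\noindent\textbf{Keywords:} Markov Decision Process, Value Iteration, Turnpike Function, Span Seminorm
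\end{abstract}

\section{Introduction}

The subject of this paper is the value iteration algorithm (VIA) for a discounted Markov Decision Process (MDP) with $m$ states and finitely many actions. Shapiro~\cite{Sh} showed that, for each discount factor $\alpha\in[0,1)$, all decision rules selected by the VIA from some iteration on are optimal for the infinite horizon. The first such iteration is the turnpike integer $N(\alpha)$. Lewis and Paul~\cite{LP} studied its dependence on $\alpha$ for zero terminal rewards. They found that $N$ may be unbounded near the irregular points, where the set of optimal policies changes. On closed intervals avoiding these points, they obtained boundedness and a finite partition into intervals of constancy.

Feinberg and He~\cite{FH} allowed arbitrary terminal rewards and established the following description of $N$.
\begin{enumerate}[(I)]
\item $N$ is upper semicontinuous at regular points and bounded on closed intervals of regular points. It is piecewise constant, with finitely many pieces, on exactly those intervals on which it is bounded.
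\item $N$ is bounded on a given side of an irregular point if Conditions $\mathrm{A}$ and $\mathrm{B}_\pm$, recalled in Section~\ref{sec:irr}, hold there.
\item $N\le L+1\le m$ on an explicit interval $[0,\Delta)$, where $L$ is an integer computed from the model. Under a condition on the terminal reward, $N=L+1$ on $(0,\Delta)$.
\end{enumerate}
These statements are proved in~\cite{FH} by three different methods. Boundedness and semicontinuity in (I) use subsequence arguments and a Lipschitz estimate that is uniform in the horizon. The proof of (II) expands the reward of an optimal Markov policy in the discount factor and estimates four separate terms. The proof of (III) analyzes products of transition matrices along nonstationary policies, by two inductions over the levels of a lexicographic ordering. The later paper~\cite{FH2} extends the Lipschitz estimates and the linear algebra of~\cite{FH}.

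We prove (I)--(III) in full by one method. The amount by which a decision rule misses the maximum at iteration $n$ changes by at most $\alpha^n\spn(u-w)$ when the initial vector $u$ is replaced with $w$; here $\spn$ is the span seminorm. It is therefore enough to find one run of the VIA for which these amounts can be read off. The three runs are
\[
V_\alpha\ \text{ for (I)},\qquad V_\beta+\beta^nw_n\ \text{ for (II)},\qquad \sum_{t<n}\alpha^tr_t\ \text{ for (III)},
\]
where $V$ is the value function and the vectors $w_n$ and $r_t$ do not depend on the running discount factor. No trajectory of a nonstationary policy has to be analyzed.

The inequality itself is of a classical kind. Comparison with the constant run $V_\alpha$ goes back to Shapiro~\cite{Sh}; see also Hinderer and H\"ubner~\cite{HH} and, for a recent geometric version, Lee~\cite{Lee}. Span estimates also underlie the tests for suboptimal actions in~\cite{Mac,HM}. The main contribution here is the use of the other two runs, which replace the two long arguments of~\cite{FH}. The only facts about MDPs used without proof are the textbook optimality equations.

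Section~\ref{sec:pre} proves the comparison inequality, Lemma~\ref{lem:comp}. Section~\ref{sec:class} defines regular points. Theorem~\ref{thm:reg} in Section~\ref{sec:reg} is statement (I). Theorem~\ref{thm:irr} in Section~\ref{sec:irr} is statement (II) with a weaker hypothesis. Theorem~\ref{thm:small} in Section~\ref{sec:small} is statement (III) on an interval containing $[0,\Delta)$. The examples in Section~\ref{sec:exa} show that both improvements can be strict, and Section~\ref{sec:con} concludes. The algorithms of~\cite{FH} and its finer classification of the jumps of $N$ are not revisited.

\section{Preliminary}\label{sec:pre}

Let $\X$ be a set of $m$ states, with a finite nonempty action set $A(x)$ at each $x\in\X$. The one-step rewards are $r(x,a)$, the transition probabilities are $p(y|x,a)$, and $s\in\R^m$ is an arbitrary terminal reward. Let $\F=\prod_{x\in\X}A(x)$ be the set of \textbf{decision rules}. A rule $\phi$ has a reward vector $r(\phi)$ and a stochastic matrix $P(\phi)$. Maxima and inequalities of vectors are coordinatewise, $\one$ is the vector of ones, and
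\[
\norm{u}:=\max_x|u(x)|,\qquad \spn(u):=\max_xu(x)-\min_xu(x).
\]

For $\alpha\in[0,1)$ define
\[
T_\alpha^\phi u:=r(\phi)+\alpha P(\phi)u,\qquad T_\alpha u:=\max_{\phi\in\F}T_\alpha^\phi u,
\]
and write $T_\alpha^n$ for the $n$-th iterate of $T_\alpha$. Since actions are chosen state by state, some rule attains the maximum in all coordinates. The objective function of $\phi$ and the value functions are
\[
v_\alpha^\phi:=\sum_{t\ge0}\alpha^tP^t(\phi)r(\phi)=[I-\alpha P(\phi)]^{-1}r(\phi),\qquad
V_\alpha:=\max_{\phi\in\F}v_\alpha^\phi,\qquad V_{n,\alpha}:=T_\alpha^ns.
\]
We use the standard facts that $V_\alpha$ is the unique fixed point of $T_\alpha$, and that $v_\alpha^\phi=V_\alpha$ iff $T_\alpha^\phi V_\alpha=V_\alpha$; see~\cite[Section 6.2]{Pu}. The optimal rules, and the rules selected by the VIA at iteration $n\ge1$, form the nonempty sets
\[
D(\alpha):=\{\phi:T_\alpha^\phi V_\alpha=V_\alpha\},\qquad
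D_n(\alpha):=\{\phi:T_\alpha^\phi V_{n-1,\alpha}=V_{n,\alpha}\}.
\]
For $E\subset[0,1)$, let $D(E)$ and $D_n(E)$ be the unions of these sets over $\alpha\in E$. The \textbf{turnpike function} is
\[
N(\alpha):=\inf\{k\ge1:D_n(\alpha)\subset D(\alpha)\text{ for all }n\ge k\}.
\]

The \textbf{gap} of a rule $\psi$ at iteration $n\ge1$ of the run started from $u$, and its infinite-horizon gap, are
\[
g_n^\psi(\alpha,u):=\norm{T_\alpha^nu-T_\alpha^\psi T_\alpha^{n-1}u},\qquad
g^\psi(\alpha):=\norm{V_\alpha-T_\alpha^\psi V_\alpha}=g_n^\psi(\alpha,V_\alpha).
\]
Thus $\psi\in D_n(\alpha)$ iff $g_n^\psi(\alpha,s)=0$, and $\psi\in D(\alpha)$ iff $g^\psi(\alpha)=0$. The following lemma compares two runs.

\begin{lem}\label{lem:comp}
$|g_n^\psi(\alpha,u)-g_n^\psi(\alpha,w)|\le\alpha^n\spn(u-w)$ for all $u,w\in\R^m$.
\end{lem}
\begin{proof}
Let $c_1$ and $c_2$ be the least and the greatest coordinate of $u-w$. Both $S=T_\alpha^n$ and $S=T_\alpha^\psi T_\alpha^{n-1}$ are monotone and satisfy $S(w+c\one)=Sw+\alpha^nc\one$. Hence, for both operators, all coordinates of $Su-Sw$ lie in $[\alpha^nc_1,\alpha^nc_2]$. The two vectors $Su-Sw$ therefore differ in norm by at most $\alpha^n(c_2-c_1)$, and the triangle inequality finishes the proof.
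\end{proof}

The choice $u=V_\alpha$, $w=s$ gives
\begin{equation}\label{eq:shapiro}
\psi\in D_n(\alpha)\quad\Longrightarrow\quad g^\psi(\alpha)\le\alpha^n\spn(V_\alpha-s).
\end{equation}
Since $\F$ is finite, $N(\alpha)<\infty$, which is Shapiro's theorem.

The next lemma is needed only for the inequality $L+1\le m$. Since the vectors $P^t(\phi)r(\phi)$ are the Taylor coefficients of $v_\alpha^\phi$, it is the test of~\cite[Section 2]{FH} for equality of two objective functions. We give its proof without coordinates.

\begin{lem}\label{lem:lin}
Let $\phi,\psi\in\F$ and $u_t:=P^t(\phi)r(\phi)$. Let $G\le m$ be the dimension of the space $Y$ spanned by $\one,u_0,u_1,\ldots$. If $P^t(\psi)r(\psi)=u_t$ for $0\le t<G$, then this holds for all $t\ge0$.
\end{lem}
\begin{proof}
Once a term of the sequence $\one,u_0,u_1,\ldots$ lies in the span of its predecessors, that span is $P(\phi)$-invariant and equals $Y$. So the first $G$ terms form a basis of $Y$. By assumption, $r(\psi)=u_0$ and $P(\psi)$ agrees with $P(\phi)$ on this basis. Hence $P(\psi)u_t=u_{t+1}$ for all $t$.
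\end{proof}

\section{Classification of Discount Factors}\label{sec:class}

This section records the classical consequences of the rationality of $v_\alpha^\phi$ in $\alpha$; cf.~\cite{Bl,Sm}. Single points count as intervals. Call a function on $[0,1)$ \textbf{piecewise rational} if there are $0=c_0<\dots<c_l=1$ such that on each set $[c_i,c_{i+1}]\cap[0,1)$ it equals a rational function without poles there. Such a function has one-sided derivatives and is Lipschitz on compact intervals. Put
\[
Z^\psi:=\{\alpha:\psi\in D(\alpha)\},\qquad Z_n^\psi:=\{\alpha:\psi\in D_n(\alpha)\}.
\]

\begin{lem}\label{lem:rat}
The functions $V_\alpha(x)$, $V_{n,\alpha}(x)$, $g^\psi(\alpha)$, and $g_n^\psi(\alpha,s)$ are piecewise rational in $\alpha$. Each of the sets $Z^\psi$ and $Z_n^\psi$ is closed in $[0,1)$ and is a finite union of intervals.
\end{lem}
\begin{proof}
A nonzero rational function has finitely many zeros. Hence piecewise rational functions are closed under sums, products, and maxima, and their zero sets have the stated form. The listed functions arise by finitely many such operations from constants, $\alpha$, and the functions $v_\alpha^\phi(x)$. The latter are rational without poles in $[0,1)$ by Cramer's rule. Finally, $Z^\psi$ and $Z_n^\psi$ are the zero sets of the two gaps.
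\end{proof}

Consequently, $D(\beta)$ has a constant value $D(\alpha+)$ for $\beta$ slightly greater than $\alpha$ and, if $\alpha>0$, a constant value $D(\alpha-)$ for $\beta$ slightly less than $\alpha$. Since the sets $Z^\psi$ are closed, $D(\alpha\pm)\subset D(\alpha)$.

\begin{defi}
A point $\alpha\in(0,1)$ is \textbf{regular} if $D(\alpha-)=D(\alpha)=D(\alpha+)$, and $0$ is regular if $D(0)=D(0+)$. All other points are \textbf{irregular}.
\end{defi}

In other words, $\alpha$ is regular iff $D$ is constant on a neighborhood of $\alpha$ in $[0,1)$. The irregular points are the break points and touching points of~\cite{FH}; we do not need to distinguish them.

\section{Properties of the Turnpike Function}\label{sec:reg}

This section proves (I) by comparison with the constant run $V_\alpha$. The following lemma is also used in Section~\ref{sec:irr}.

\begin{lem}\label{lem:unif}
For each compact $E\subset[0,1)$ there is $K\ge1$ such that $D_n(E)\subset D(E)$ for all $n\ge K$.
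\end{lem}
\begin{proof}
For each of the finitely many rules $\psi\notin D(E)$, the continuous function $g^\psi$ has a positive minimum on $E$. The bound $\alpha^n\spn(V_\alpha-s)$ in~\eqref{eq:shapiro} tends to $0$ uniformly on $E$.
\end{proof}

\begin{thm}[cp.\ {\cite[Section 4]{FH}}]\label{thm:reg}\leavevmode
\begin{enumerate}[(a)]
\item Let $\I=[a,b]\subset[0,1)$ consist of regular points. Then there is $K$ such that $D_n(\I)\subset D(\I)=D(\alpha)$ for all $n\ge K$ and $\alpha\in\I$. In particular, $N\le K$ on $\I$.
\item $N$ is upper semicontinuous at every regular point.
\item An interval $\I\subset[0,1)$ has a partition into finitely many intervals on which $N$ is constant iff $N$ is bounded on $\I$.
\end{enumerate}
\end{thm}
\begin{proof}
In (a), $D$ is locally constant, hence constant, on $\I$, and Lemma~\ref{lem:unif} applies.

If $N\le K$ on an interval $\I$, then the definition of $N$ gives, for each integer $k\ge1$,
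\begin{equation}\label{eq:level}
\{\alpha\in\I:N(\alpha)>k\}=\bigcup_{k\le n<K}\ \bigcup_{\psi\in\F}\ \I\cap(Z_n^\psi\setminus Z^\psi).
\end{equation}
A regular point has a neighborhood $\I$ in $[0,1)$ as in (a). There each set $\I\cap Z^\psi$ is empty or equal to $\I$, so the finite union~\eqref{eq:level} is closed by Lemma~\ref{lem:rat}. This proves (b).

For any interval on which $N$ is bounded, the same lemma shows that the sets~\eqref{eq:level} are finite unions of intervals. So are the finitely many level sets of $N$ in $\I$, which gives the partition in (c). The converse holds because $N$ takes finite values.
\end{proof}

The argument for (c) is close to an alternative proof given in a remark in~\cite[Section 4]{FH}. Writing it as~\eqref{eq:level} yields (b) at the same time.

\section{Boundedness of the Turnpike Function Near Irregular Points}\label{sec:irr}

Fix an irregular point $\alpha\in(0,1)$ and a sign $\pm$, which indicates the right or the left side of $\alpha$. Statement (II) involves two conditions from~\cite{FH}. In the second, $v_\beta^\pi$ is the infinite-horizon reward of a Markov policy $\pi=(\phi_0,\phi_1,\ldots)$. Thus $T_\beta^\phi v_\beta^\pi$ is the reward of using $\phi$ once and then following $\pi$.

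\begin{conA}
$D_n(\alpha)=D(\alpha)$ for all sufficiently large $n$.
\end{conA}

\begin{conB}
For each $\phi\in D(\alpha\pm)$ and $\psi\in D(\alpha)\setminus D(\alpha\pm)$, some state $x$ satisfies
\[
\inf_\pi\ \pm\frac{d}{d\beta}\big(T_\beta^\phi v_\beta^\pi-T_\beta^\psi v_\beta^\pi\big)(x)\Big|_{\beta=\alpha}>0,
\]
where $\pi$ ranges over the Markov policies with all rules in $D(\alpha)$.
\end{conB}

We need only that the gaps leave zero with a positive slope.

\begin{conS}
$\displaystyle\lim_{\beta\to\alpha\pm}g^\psi(\beta)/|\beta-\alpha|>0$ for each $\psi\in D(\alpha)\setminus D(\alpha\pm)$.
\end{conS}

The limit exists by Lemma~\ref{lem:rat}. Condition $\mathrm{B}_\pm$ implies Condition $\mathrm{S}_\pm$. Indeed, take $\phi\in D(\alpha\pm)$ and $\pi=(\phi,\phi,\ldots)$. At $\alpha$, and near $\alpha$ on the chosen side, the function differentiated in $\mathrm{B}_\pm$ equals $(V_\beta-T_\beta^\psi V_\beta)(x)$. It vanishes at $\alpha$ with a nonzero derivative, and its absolute value is at most $g^\psi(\beta)$. Hence the following theorem contains (II).

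\begin{thm}[cp.\ {\cite[Section 5]{FH}}]\label{thm:irr}
If Conditions $\mathrm{A}$ and $\mathrm{S}_\pm$ hold, then $\limsup_{\beta\to\alpha\pm}N(\beta)<\infty$.
\end{thm}

The idea is that, under Condition $\mathrm{A}$, the rescaled errors of the VIA at $\alpha$ generate an exact run at each nearby discount factor. For a single discount factor, rescaling the errors and keeping only optimal actions are familiar devices; see the survey~\cite{FS}.

\begin{proof}
Choose $J=[a,b]$ with $0<a<\alpha<b<1$ and $D(J)=D(\alpha)$. By Lemma~\ref{lem:unif} and Condition $\mathrm{A}$, there is $K$ such that
\[
D_n(J)\subset D(\alpha)=D_n(\alpha)\qquad\text{for all }n>K.
\]
The set $D(\alpha)$ is a product of sets of actions, so it is the set of all rules of a reduced MDP. Denote the optimality operator and the gaps of this MDP by $\hat T_\beta$ and $\hat g_j^\psi$. For $\beta\in J$ and $n>K$, the reduced MDP retains $D(\beta)$ and $D_n(\beta)$. Therefore
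\begin{equation}\label{eq:reduced}
\hat T_\beta V_\beta=V_\beta,\qquad \hat T_\beta V_{n-1,\beta}=V_{n,\beta}.
\end{equation}

For $j\ge0$ and $\beta\in J$ put
\[
w_j:=\alpha^{-j}(V_{K+j,\alpha}-V_\alpha),\qquad U_j:=V_\beta+\beta^jw_j.
\]
Let $j\ge1$ and $\psi\in D(\alpha)$. Subtracting $T_\alpha^\psi V_\alpha=V_\alpha$ from $T_\alpha^\psi V_{K+j-1,\alpha}=V_{K+j,\alpha}$ gives $P(\psi)w_{j-1}=w_j$. Hence
\[
U_j-T_\beta^\psi U_{j-1}=V_\beta-T_\beta^\psi V_\beta.
\]
Minimizing over $\psi\in D(\alpha)$ and using~\eqref{eq:reduced}, we get $\hat T_\beta U_{j-1}=U_j$. So $(U_j)$ is a run of the reduced VIA, and its gaps are $\hat g_j^\psi(\beta,U_0)=g^\psi(\beta)$.

By Lemma~\ref{lem:rat}, there is a constant $M$ such that, for all $\beta\in J$, the vector
\[
U_0-V_{K,\beta}=(V_\beta-V_\alpha)-(V_{K,\beta}-V_{K,\alpha})
\]
has span at most $M|\beta-\alpha|$. If $\psi\in D_{K+j}(\beta)$, then $\psi\in D(\alpha)$ and $\hat g_j^\psi(\beta,V_{K,\beta})=0$ by~\eqref{eq:reduced}. Lemma~\ref{lem:comp}, applied to the reduced MDP, then yields
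\[
g^\psi(\beta)\le Mb^j|\beta-\alpha|.
\]
On the other hand, Condition $\mathrm{S}_\pm$ provides $c>0$ such that $g^\psi(\beta)\ge c|\beta-\alpha|$ for all $\beta\ne\alpha$ close to $\alpha$ on the chosen side and all $\psi\in D(\alpha)\setminus D(\beta)$. For these $\beta$, it follows that $D_{K+j}(\beta)\subset D(\beta)$ whenever $Mb^j<c$. This inequality holds for all large $j$ and does not involve $\beta$.
\end{proof}

\begin{rem}
The known necessary condition~\cite{LP,FH} also follows from Lemma~\ref{lem:rat}: if $\liminf_{\beta\to\alpha\pm}N(\beta)=K<\infty$, then $D_n(\alpha)\cap D(\alpha\pm)\ne\emptyset$ for all $n\ge K$. Indeed, fix $n\ge K$. Since the sets $Z_n^\psi$ are closed, $D_n(\beta)\subset D_n(\alpha)$ for $\beta$ near $\alpha$. Choose such a $\beta$ with $N(\beta)=K$ and $D(\beta)=D(\alpha\pm)$. Then the intersection contains $D_n(\beta)$.
\end{rem}

\section{Turnpike Properties for Small Discount Factors}\label{sec:small}

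This section proves (III) by comparison with the run started from $\zero$. We first recall the lexicographic elimination of actions from~\cite[Section 6]{FH}. Let $A_{-1}(x):=A(x)$ and $r_0(x,a):=r(x,a)$. For $t\ge0$ put
\begin{gather*}
r_t(x):=\max_{a\in A_{t-1}(x)}r_t(x,a),\qquad A_t(x):=\argmax_{a\in A_{t-1}(x)}r_t(x,a),\qquad \F_t:=\prod_{x\in\X}A_t(x),\\
r_{t+1}(x,a):=\sum_{y\in\X}p(y|x,a)r_t(y),\qquad a\in A(x).
\end{gather*}
We write $r_t$ for the vector with coordinates $r_t(x)$. By induction on $n$,
\begin{equation}\label{eq:F}
\psi\in\F_n\quad\Longleftrightarrow\quad P^t(\psi)r(\psi)=r_t\ \text{ for }t=0,\ldots,n.
\end{equation}
The nonempty finite sets $\F_t$ decrease. Let $L\ge0$ be the first index from which they are constant. Applying Lemma~\ref{lem:lin} to $\phi\in\F_L$ and $\psi\in\F_{m-1}$, we see from~\eqref{eq:F} that $\F_{m-1}\subset\F_L$. Thus $L+1\le m$.

Let $\rho$ be the range of the one-step rewards, and let $C$ be the least margin by which an action is eliminated:
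\begin{gather*}
\rho:=\max_{x,a}r(x,a)-\min_{x,a}r(x,a),\\
C:=\min\{r_t(x)-r_t(x,a):0\le t\le L,\ x\in\X,\ a\in A_{t-1}(x)\setminus A_t(x)\}>0.
\end{gather*}
If no action is ever eliminated, then all rules have the same objective function by~\eqref{eq:F}. In this case $D(\alpha)=\F_L$ and $N(\alpha)=1=L+1$ on all of $[0,1)$, and nothing remains to be proved. Otherwise, define
\[
\Delta:=\frac{C}{C+\max\{\rho,\spn(s)\}},\qquad \tilde\Delta:=\frac{C}{C+\rho}.
\]
The numbers $C,\Delta,\tilde\Delta$ are the constants $C_L,\Delta_L,\tilde\Delta_L$ computed by the algorithm in~\cite[Section 6]{FH}. The following lemma finds the run from $\zero$ and bounds its gaps.

\begin{lem}\label{lem:zero}
Let $0<\alpha<\tilde\Delta$ and $W_n:=\sum_{t=0}^{n-1}\alpha^tr_t$, with $W_0:=\zero$. For each $n\ge1$, we have $T_\alpha^n\zero=W_n$ and
\[
T_\alpha^\psi W_{n-1}=W_n\ \text{ if }\psi\in\F_{n-1},\qquad
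g_n^\psi(\alpha,\zero)\ge C\alpha^{n-1}\ \text{ if }\psi\notin\F_{n-1}.
\]
\end{lem}
\begin{proof}
Fix $\psi$ and $x$, and let $d_t:=r_t(x)-r_t(x,\psi(x))$. Then
\[
(W_n-T_\alpha^\psi W_{n-1})(x)=\sum_{t=0}^{n-1}\alpha^td_t.
\]
If $\psi(x)\in A_{n-1}(x)$, every term is zero. Otherwise $\psi(x)$ is eliminated at some level $k\le n-1$, so $d_t=0$ for $t<k$ and $d_k\ge C$. Also $d_t\ge-\rho$ for all $t$, because each $r_t(x,a)$ is an average of one-step rewards. Since $\alpha\rho<(1-\alpha)C$,
\[
\sum_{t=0}^{n-1}\alpha^td_t\ge C\alpha^k-\rho\sum_{t=k+1}^{n-1}\alpha^t
\ge C\alpha^k-C\sum_{t=k+1}^{n-1}(\alpha^{t-1}-\alpha^t)=C\alpha^{n-1}.
\]
Together, the two cases give $T_\alpha W_{n-1}=W_n$ for all $n$, and all assertions follow.
\end{proof}

\begin{thm}[cp.\ {\cite[Section 6]{FH}}]\label{thm:small}
Let $0<\alpha<\tilde\Delta$.
\begin{enumerate}[(a)]
\item $D(\alpha)=\F_L$.
\item If $\alpha\spn(s)<C$, then $D_n(\alpha)\subset\F_{n-1}$ for all $n\ge1$, and $N(\alpha)\le L+1\le m$.
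\item If $\alpha\spn(s)<C$ and, for each $t=0,\ldots,L$, the vector $s_t:=P^t(\phi)s$ is the same for all $\phi\in\F_0$, then $N(\alpha)=L+1$.
\end{enumerate}
\end{thm}

Each $\alpha\in(0,\Delta)$ satisfies both $\alpha<\tilde\Delta$ and $\alpha\spn(s)<C$, and $N(0)=1$ by~\eqref{eq:shapiro}. So the theorem contains (III).

\begin{proof}
By Lemmas~\ref{lem:comp} and~\ref{lem:zero},
\begin{equation}\label{eq:small}
g_n^\psi(\alpha,u)\ge\alpha^{n-1}\big(C-\alpha\spn(u)\big)\qquad\text{for all }\psi\notin\F_{n-1},\ u\in\R^m.
\end{equation}

(a). We have $\alpha\spn(V_\alpha)\le\alpha\rho/(1-\alpha)<C$. So~\eqref{eq:small} with $u=V_\alpha$ and $n=L+1$ gives $D(\alpha)\subset\F_L$. By~\eqref{eq:F}, all rules in $\F_L$ have the same objective function. Since one of them is optimal, all are.

(b). Take $u=s$ in~\eqref{eq:small} to get $D_n(\alpha)\subset\F_{n-1}$. For $n\ge L+1$, the latter set is $\F_L=D(\alpha)$.

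(c). By (b), we may assume $L\ge1$. Suppose that $1\le n\le L$ and $V_{n-1,\alpha}=W_{n-1}+\alpha^{n-1}s_{n-1}$, which is true for $n=1$. By Lemma~\ref{lem:zero}, every $\psi\in\F_{n-1}\subset\F_0$ gives the same vector $T_\alpha^\psi V_{n-1,\alpha}=W_n+\alpha^ns_n$. Since $\emptyset\ne D_n(\alpha)\subset\F_{n-1}$, this vector is $V_{n,\alpha}$, and $D_n(\alpha)=\F_{n-1}$. By induction, $D_L(\alpha)=\F_{L-1}\not\subset\F_L=D(\alpha)$. Hence $N(\alpha)>L$.
\end{proof}

\section{Examples}\label{sec:exa}

Both examples are deterministic MDPs with three states $x^1,x^2,x^3$.

\begin{exa}
\textbf{\boldmath Theorem~\ref{thm:irr} can apply on both sides of a point at which $\mathrm{B}_-$ and $\mathrm{B}_+$ both fail.}
The state $x^3$ is absorbing with reward $0$. At $x^i$, $i=1,2$, one can wait ($\mathsf W$) or move to $x^{i+1}$ ($\mathsf M$). The rewards for waiting and moving are $3$ and $2$ at $x^1$, and $4$ and $8$ at $x^2$. We name a rule by its actions at $x^1$ and $x^2$. Let $s=(6,8,0)$ and $\alpha=1/2$. Then $T_\alpha^\phi s=s$ for all four rules, so Condition $\mathrm{A}$ holds with $D(\alpha)=\F$. We have
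\[
v_\beta^{\mathsf{MM}}=(2+8\beta,\ 8,\ 0),\qquad
v_\beta^{\mathsf{MS}}:=v_\beta^{\mathsf{MW}}=\Big(2+\frac{4\beta}{1-\beta},\ \frac4{1-\beta},\ 0\Big).
\]
The loss from taking the other action once, and then returning to the rule, is as follows:
\[
\begin{array}{c|cc}
 & \text{at }x^1 & \text{at }x^2\\ \hline
\mathsf{MM} & (1-2\beta)(4\beta-1) & 4(1-2\beta)\\
\mathsf{MW} & 2\beta-1 & 4(2\beta-1)/(1-\beta)
\end{array}
\]
Hence $D(\alpha-)=\{\mathsf{MM}\}$ and $D(\alpha+)=\{\mathsf{MW}\}$. All four entries have simple zeros at $1/2$, so $\mathrm{S}_-$ and $\mathrm{S}_+$ hold, and $N$ is bounded near $1/2$.

In $\mathrm{B}_+$ take $\phi=\mathsf{MW}$, $\psi=\mathsf{WW}$, and the stationary policy $\pi=\mathsf{MM}$. The function to be differentiated vanishes at $x^2$ and $x^3$. At $x^1$ it equals $(1-2\beta)(4\beta-1)$, whose derivative at $1/2$ is $-2$. In $\mathrm{B}_-$ take $\phi=\mathsf{MM}$, $\psi=\mathsf{WM}$, and $\pi=\mathsf{MW}$. The only nonzero coordinate is now $2\beta-1$, with derivative $2$. Both derivatives have the wrong sign.
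\end{exa}

\begin{exa}
\textbf{\boldmath Neither threshold $\tilde\Delta$ nor $C/\spn(s)$ can be raised in the bound $N\le L+1$.}
Let $x^2$ and $x^3$ be absorbing, with rewards $0$ and $\rho\ge1$. At $x^1$, the rule $\phi$ earns $1$ and moves to $x^2$, while the rule $\psi$ earns $0$ and moves to $x^3$. Let $s=(0,0,\sigma)$ with $\sigma>1$ and $\sigma\ne1+\rho$. Then $L=0$, $C=1$, and $\tilde\Delta=1/(1+\rho)$. The set $D(\alpha)$ changes from $\{\phi\}$ to $\{\psi\}$ at $\tilde\Delta$, and $D_1(\alpha)$ does so at $1/\sigma$. Thus $N(\alpha)>L+1$ for every $\alpha$ strictly between these two numbers, whichever is the smaller. For $\sigma>\rho$, the interval $(0,\min\{\tilde\Delta,1/\sigma\})$ covered by Theorem~\ref{thm:small}(b) is strictly larger than $(0,\Delta)=(0,1/(1+\sigma))$.
\end{exa}

\section{Conclusion}\label{sec:con}

The behavior of the turnpike function at regular points, near irregular points, and near zero follows from Lemma~\ref{lem:comp} and three explicit runs of the VIA. Theorem~\ref{thm:irr} does not decide boundedness when Condition $\mathrm{A}$ holds but some gap $g^\psi$ leaves zero with zero slope. An example in~\cite[Section 7]{FH} shows that $N$ can then be unbounded on both sides of the point.

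\end{document}
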